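\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\hP}{\hat{P}}
\newcommand{\tig}{\tilde{g}}

\title{One Class at a Time: A Short Proof of the\\ Image2Point Transfer Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network pretrained on images can classify point-clouds while most of its
weights stay frozen. Xu et al.\ explain this with a bound on the target error
in terms of neural collapse in the source modality. We give a short,
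self-contained proof of a stronger bound. The main observation is that their
discrepancy already controls the error on each class separately. This removes
the joint-classifier argument from the proof and the joint-error term from the
result. It also makes their first theorem a special case of their second. The
logarithmic remainder disappears, and the leading constant drops from 16 to 4.
One correction is necessary: the original proofs analyze an empirical risk
minimizer, but the accompanying text defines a learner based on empirical class
means. We prove both theorems for the former. For the latter, we show that both
are false as stated, and we repair the first.
\end{abstract}

\section{Introduction}

Pretrained models are often useful outside the modality they were trained on.
In Image2Point, Xu et al.~\cite{xu} turn image classifiers into accurate
point-cloud classifiers by training very few parameters. They model this as
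fitting an input adaptor and an affine head around a frozen feature map, and
they give two bounds on the resulting error. The first assumes that one
modality can be translated exactly into the other. The second, their main
theorem, allows the modalities to agree only approximately in a shared space.

The proof of the main theorem follows the pattern of unsupervised domain
adaptation. It mixes the classes, introduces an auxiliary classifier for both
modalities, passes through this classifier with two triangle inequalities, and
optimizes over it. It then splits the discrepancy between the mixtures back
into classes. Two further results are imported: a high-probability Rademacher
bound, and a few-shot error bound from~\cite{ggh}. Since the final statement
compares the modalities class by class, one may ask whether the classes need to
be mixed at all.

They do not. On a single class the correct label is constant, so making an
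error means disagreeing with a constant classifier. The discrepancy
of~\cite{xu} already measures such disagreements. The whole proof then reduces
to Chebyshev's inequality, one use of the definition of discrepancy, and one
symmetrization. Each step produces one term of the bound, and we prove each in
full in Section~\ref{sec:case2}.

The statement itself needs some care, because two different learners are
treated as one in~\cite{xu}. We prove the theorems for the learner that their
proofs use. Section~\ref{sec:means}, which the main proof does not need, shows
that the statements fail for the other one.

\section{Related Work}

\subsection{Neural Collapse}
\textbf{Neural collapse}~\cite{phd} includes the clustering of features around
their class means. Galanti, Gy\"orgy and Hutter~\cite{ggh,ggh2} measure it by
the class-distance normalized variance (CDNV) and use this to bound few-shot
error. Our first step is the elementary version of their argument in which the
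means are known. That version, with the constant 4, also appears in Luthra,
Salunkhe and Galanti~\cite{lsg}.

\subsection{Transfer Between Domains and Modalities}
\textbf{Marginal alignment} leads to bounds containing the error of the best
joint classifier~\cite{bd,mmr}, and this is the route taken in~\cite{xu}.
\textbf{Class-conditional alignment} avoids that term, as in the error
decomposition of Tachet des Combes et al.~\cite{tachet}. Our second step uses
their idea. What we add is that it applies to the discrepancy of~\cite{xu} with
no new assumption.

For \textbf{cross-modal finetuning}, Tran et al.~\cite{tran} prove a different
bound, for logarithmic loss and Wasserstein distance. We know of no proof of
the bounds considered here other than the one in~\cite{xu}. We keep its choice
of reference classifier. Our third step is the textbook analysis of empirical
risk minimization in expectation~\cite[Chapter~26]{ssbd}.

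\section{Problem Setup}\label{sec:setup}

We use the setting of~\cite{xu}. As there, measurability is taken for granted.
We write $g\circ Q$ for the law of $g(x)$ when $x\sim Q$.

\paragraph{The target task.}
A class is a distribution on $\R^{d_1}$. Two classes $P_1,P_2$ are drawn
independently from $\cD_1$, conditioned on being distinct. The sample $S$
consists of independent points $x_{ci}\sim P_c$ for $c=1,2$ and $i=1,\dots,n$.
A classifier $h$ with values in $\{1,2\}$ has test and training errors
\[
L_P(h)=\frac12\sum_{c}P_c[h\ne c],\qquad
L_S(h)=\frac1{2n}\sum_{c,i}\bI[h(x_{ci})\ne c].
\]

\paragraph{The source task.}
Source classes are distributions on $\R^{d_2}$ drawn from $\cD_2$. Pretraining
supplies an adaptor $\tig:\R^{d_2}\to\R^{p_1}$ from a family $\cG_2$ and a
feature map $f:\R^{p_1}\to\R^{p_2}$ from a family $\cF$. Both are fixed and
arbitrary.

\paragraph{Tasks similarity.}
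An invertible map $F$ between classes carries $\cD_1$ to $\cD_2$. Put
$\hP_c=F(P_c)$. Then $(\hP_1,\hP_2)$ has the law of a pair of distinct classes
from $\cD_2$.

\paragraph{Evaluation process.}
Let $\cG_1$ be a family of target adaptors $\R^{d_1}\to\R^{p_1}$, and let $\cE$
be a family of affine heads $\R^{p_2}\to\R^2$. We identify a head with its
predicted label, using a fixed rule for ties. As in~\cite{xu}, $\cE$ contains
the nearest-center heads
\[
e_{a_1,a_2}(z)=\operatorname*{arg\,max}_{c}\,
\bigl(2\langle z,a_c\rangle-\|a_c\|^2\bigr)
=\operatorname*{arg\,min}_{c}\|z-a_c\|,\qquad a_1,a_2\in\R^{p_2}.
\]
A learner selects $h_S$ from
$\cH_f=\{e\circ f\circ g: e\in\cE,\ g\in\cG_1\}$. Its transfer error is
\[
L_{\cD_1}(f)=\E_{P_1\ne P_2}\,\E_S\,L_P(h_S).
\]
We distinguish two kinds of learner.
\begin{itemize}
\item An \emph{empirical risk minimizer} (ERM) is any learner satisfying
\begin{equation}\label{eq:erm}
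L_S(h_S)\le\min_{g\in\cG_1}\ \min_{a_1,a_2}\ L_S(e_{a_1,a_2}\circ f\circ g).
\end{equation}
Both proofs in~\cite{xu} use this property, with equality.
\item The \emph{empirical-mean learner} minimizes $L_S$ over $g$ alone, setting
$a_c=\frac1n\sum_i f(g(x_{ci}))$. This is the learner described in the text
of~\cite{xu}. It need not satisfy~\eqref{eq:erm}.
\end{itemize}

\paragraph{Notation.}
For $z\sim f\circ\tig\circ\hP_c$, let $\mu_c=\E z$ and $v_c=\E\|z-\mu_c\|^2$.
With $\Delta=\|\mu_1-\mu_2\|$, the source CDNV is $V=(v_1+v_2)/(2\Delta^2)$.
We set $V=\infty$ if $\Delta=0$ or a second moment is infinite. Let $s=p_2$ if
both feature distributions are spherically symmetric about their means, and
$s=1$ otherwise. Every unit vector $w$ satisfies
\begin{equation}\label{eq:dir}
\E\langle z-\mu_c,w\rangle^2\le v_c/s.
\end{equation}
For $s=1$ this is Cauchy--Schwarz, and under spherical symmetry the covariance
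of $z$ is $(v_c/p_2)I$. The expected Rademacher complexity on class $c$ is
\[
R_c=\E_{S,\sigma}\sup_{h\in\cH_f}\frac1n\sum_{i=1}^n\sigma_ih(x_{ci}),
\]
where the $\sigma_i$ are independent uniform signs. In the bounds below, $\E$
averages over the pair $P_1\ne P_2$. One-class terms such as $\E[R_1]$ are thus
averages over one member of the pair, which is how $\E_{P_c}$ is used in the
proofs of~\cite{xu}.\footnote{This marginal equals $\cD_1$ if, for example,
$\cD_1$ is atomless or uniform on a finite set. Our bounds hold for each pair
before averaging.}

\section{Theoretical Results}

\subsection{Case 1: Exact Translation}\label{sec:case1}

Suppose that $\cG_1=\cG_1''\circ\cG_1'$ with $\cG_2\subset\cG_1''$, and that
some $\tau\in\cG_1'$ translates target classes into source classes, so that
$\hP_c=\tau\circ P_c$.\footnote{It is enough that $P\mapsto\tau\circ P$ carries
$\cD_1$ to $\cD_2$. Since $F$ exists, two independent classes coincide with the
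same probability under $\cD_1$ and $\cD_2$. Hence $\tau$ almost surely keeps
distinct classes distinct, and the translated pair has the required law.}
Theorem~1 of~\cite{xu} asserts that
\begin{equation}\label{eq:old1}
L_{\cD_1}(f)\le16\,\E[V/s]+2\,\E[R_1]+6\sqrt{\frac{\log(4n)}{2n}}+\frac2n.
\end{equation}

\begin{theorem}\label{thm:1}
In Case 1, every ERM satisfies $L_{\cD_1}(f)\le4\,\E[V/s]+2\,\E[R_1]$.
\end{theorem}

This implies~\eqref{eq:old1}. It is the zero-discrepancy case of
Theorem~\ref{thm:2} below.

\begin{proof}
Apply Theorem~\ref{thm:2} with $g^*=\tig\circ\tau\in\cG_1$, $\tig^*=\tig$ and
$\cU=\{\mathrm{id}\}$. Then $g^*\circ P_c=\tig^*\circ\hP_c$, so the discrepancy
vanishes.
\end{proof}

\subsection{Case 2: A Shared Representation Space}\label{sec:case2}

Fix $g^*\in\cG_1$ and $\tig^*\in\cG_2$. Let $\cU$ be a family of maps
$\R^{p_1}\to\R^{p_1}$ with $\cU\circ\cG_1\subset\cG_1$, and suppose that
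$\tig=u\circ\tig^*$ for some $u\in\cU$. The test functions and the class
discrepancies of~\cite{xu} are
\begin{gather*}
\cV=\bigl\{\bI[e_1\circ f_1\circ u_1\ne e_2\circ f_2]:
e_1,e_2\in\cE,\ f_1,f_2\in\cF,\ u_1\in\cU\bigr\},\\
D_c=\sup_{\psi\in\cV}
\bigl|\E_{g^*\circ P_c}[\psi]-\E_{\tig^*\circ\hP_c}[\psi]\bigr|.
\end{gather*}
Theorem~2 of~\cite{xu} asserts that
\begin{equation}\label{eq:old2}
L_{\cD_1}(f)\le16\,\E[V/s]+\E[D_1]+2\,\E[R_1]+\E[\lambda]
+3\sqrt{\frac{\log(4n)}{2n}}+\frac1{2m},
\end{equation}
where
$\lambda=\inf_{e\in\cE,\,f'\in\cF}
[L_P(e\circ f'\circ g^*)+L_{\hP}(e\circ f'\circ\tig^*)]$
is the joint error. (The sample size $m$ plays the role of $n$ in their proof.)

\begin{theorem}\label{thm:2}
In Case 2, every ERM satisfies
\[
L_{\cD_1}(f)\le4\,\E[V/s]+\E[D_1]+2\,\E[R_1].
\]
\end{theorem}

This implies~\eqref{eq:old2}, since all terms there are nonnegative. The three
remaining terms pay for classifying the source classes, changing the modality,
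and learning from a finite sample.

\begin{proof}
Fix $P_1,P_2$; we may assume $V<\infty$. Let $e=e_{\mu_1,\mu_2}$, and take
$h^*=e\circ f\circ u\circ g^*$ as the reference classifier. It does not depend
on $S$.

\emph{Step 1: the source error.}
If $e(z)\ne c$, then $z-\mu_c$ has a component of at least $\Delta/2$ in the
direction of the other mean. By Chebyshev's inequality and~\eqref{eq:dir},
\[
\hP_c[e\circ f\circ\tig\ne c]\le\frac{4v_c}{s\Delta^2}.
\]

\emph{Step 2: the change of modality.}
Let $\psi_c=\bI[e\circ f\circ u\ne c]$. The classifier $e_{0,0}\circ f$ is
constant, so one of $\psi_1,\psi_2$ belongs to $\cV$. As $\psi_1+\psi_2=1$, both
give the same absolute difference of expectations. Therefore
\[
P_c[h^*\ne c]=\E_{g^*\circ P_c}[\psi_c]
\le\E_{\tig^*\circ\hP_c}[\psi_c]+D_c
=\hP_c[e\circ f\circ\tig\ne c]+D_c.
\]
Averaging over $c$ gives $L_P(h^*)\le4V/s+(D_1+D_2)/2$.

\emph{Step 3: the finite sample.}
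Let $(x'_{ci})$ be an independent copy of $S$. The loss $\bI[h\ne c]$ equals
$h-1$ for $c=1$ and $2-h$ for $c=2$. Jensen's inequality, followed by random
swaps of $x_{ci}$ with $x'_{ci}$, gives
\[
\E\sup_{h\in\cH_f}\Bigl(P_c[h\ne c]-\frac1n\sum_i\bI[h(x_{ci})\ne c]\Bigr)
\le\E\sup_{h\in\cH_f}\frac1n\sum_i\sigma_i\bigl(h(x'_{ci})-h(x_{ci})\bigr)
\le2R_c.
\]
Averaging over $c$, we obtain for every learner
\begin{equation}\label{eq:gen}
\E_SL_P(h_S)\le\E_SL_S(h_S)+R_1+R_2.
\end{equation}
Since $u\circ g^*\in\cG_1$, an ERM has
$\E_SL_S(h_S)\le\E_SL_S(h^*)=L_P(h^*)$. Hence
\[
\E_SL_P(h_S)\le4V/s+(D_1+D_2)/2+R_1+R_2.
\]
Now average over the exchangeable pair $(P_1,P_2)$.
\end{proof}

\section{The Empirical-Mean Learner}\label{sec:means}

The main proof is complete. We now ask what happens without
property~\eqref{eq:erm}.

\subsection{Do the original bounds hold for empirical means?}

They do not, because rare distant points can move an empirical mean while
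hardly affecting the bounds.

\begin{proposition}\label{prop:false}
There are two sequences of instances, indexed by $n=m$, on which the
empirical-mean learner has $\liminf_n L_{\cD_1}(f)\ge1/4$, and such that:
\begin{enumerate}
\item[(a)] in the first, both cases apply, $s=p_2$, and the right sides
of~\eqref{eq:old1} and~\eqref{eq:old2} tend to $0$;
\item[(b)] in the second, Case 2 applies, $V=0$, and the right side
of~\eqref{eq:old2} tends to $0$.
\end{enumerate}
\end{proposition}

By (b), no change in the coefficient of $V$ can rescue~\eqref{eq:old2} for this
learner.

\begin{proof}
Let every space have dimension $n^2$. Let $\cF$, $\cU$ and all adaptor families
be $\{\mathrm{id}\}$, and let $\cE$ contain all affine heads. Put
$\varepsilon=n^{-1/2}$, fix a unit vector $b$, and let $\cD_1$ be uniform on the
two classes
\[
A=(1-\varepsilon)\,\delta_0+\varepsilon\,\mathrm{Unif}\{x:\|x\|=2n\},
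\qquad B=\delta_b.
\]
With probability $1-(1-\varepsilon)^n$, some sample from $A$ lies on the sphere.
Condition on which samples do, choose the first of them, and condition on all
the others. With probability at least $1/2$, the chosen point has nonnegative
inner product with the sum of the other samples from $A$. In that event the
empirical mean of $A$ has norm at least $2$, so the learner assigns the origin
to $B$. Thus
\[
L_{\cD_1}(f)\ge\tfrac14(1-\varepsilon)\bigl(1-(1-\varepsilon)^n\bigr)
\longrightarrow\tfrac14.
\]
To bound $R_c$, replace $h$ by $h-1\in\{0,1\}$, which does not change it. The
samples at the atom of the class share one value of $h$, so they contribute at
most $n^{-1/2}$. The other samples contribute at most $\varepsilon$. Hence
$R_c\le2\varepsilon$.

For (a), let $F$ be the identity. Both classes are spherically symmetric about
their means, so $V/s=\varepsilon(2n)^2/(2n^2)=2\varepsilon$, and $D_c=0$. For
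(b), let $F(A)=\delta_0$ and $F(B)=B$. Then $V=0$ and $D_c\le\varepsilon$. In
both cases, the head with centers $0$ and $b$ shows that
$\lambda\le\varepsilon$.
\end{proof}

\subsection{What remains true for empirical means?}

Under exact translation, it suffices to add a term for estimating the means.

\begin{proposition}\label{prop:repair}
In Case 1, for $n\ge2$, the empirical-mean learner satisfies
\[
L_{\cD_1}(f)\le\E\Bigl[\Bigl(\frac8s+\frac{12}n\Bigr)V\Bigr]+2\,\E[R_1].
\]
\end{proposition}

Since~\eqref{eq:old1} is trivial for $n=1$, it follows that this learner
satisfies~\eqref{eq:old1} with $s=1$ for every $n$. It also
satisfies~\eqref{eq:old1} with the spherical factor whenever $n\ge3p_2/2$. The
proof is a training-error version of the estimates in~\cite{ggh,ggh2} and uses
the projection onto the empirical axis from~\cite{ggh2}.

\begin{proof}
Fix a pair with $V<\infty$. The learner minimizes over adaptors, so
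by~\eqref{eq:gen} it suffices to bound the expected training error of the
empirical-mean rule with adaptor $\tig\circ\tau$. The features of class $c$ then
have law $f\circ\tig\circ\hP_c$.

Let $z$ be the first feature of class 1, let $m_1$ be the mean of the other
$n-1$, and let $m_2$ be the empirical mean of class 2. Including $z$ moves the
mean of class 1 toward $z$. So if $z$ is misclassified, then
$\|z-m_2\|\le\|z-m_1\|$.

Let $w$ be the unit vector along $m_2-m_1$, or a fixed unit vector if $m_1=m_2$.
Put $t=\langle z-\mu_1,w\rangle$ and $z'=\mu_1+tw$. Since $z-z'$ is orthogonal
to $w$, misclassification also gives
$\|z'-m_2\|\le\|z'-m_1\|\le|t|+\|m_1-\mu_1\|$. The triangle inequality along
$\mu_1,z',m_2,\mu_2$ and Cauchy--Schwarz then yield
\[
\Delta^2\le\bigl(2|t|+\|m_1-\mu_1\|+\|m_2-\mu_2\|\bigr)^2
\le8t^2+4\|m_1-\mu_1\|^2+4\|m_2-\mu_2\|^2.
\]
As $w$ is independent of $z$, \eqref{eq:dir} gives $\E t^2\le v_1/s$. By
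Markov's inequality, $z$ is misclassified with probability at most
\[
\frac1{\Delta^2}\Bigl(\frac{8v_1}s+\frac{4v_1}{n-1}+\frac{4v_2}n\Bigr).
\]
The same holds for every sample of class 1, and symmetrically for class 2. The
expected training error is therefore at most
$(\frac8s+\frac4{n-1}+\frac4n)V\le(\frac8s+\frac{12}n)V$.
\end{proof}

\section{Conclusions}

Comparing the modalities one class at a time gives a single three-step proof of
both Image2Point bounds. Neither a joint classifier nor a high-probability
estimate is needed, and the corresponding terms leave the bound. The results
hold for empirical risk minimization, the property used by the original proofs.
For empirical means, the exact-translation bound holds after a correction of
order $V/n$, while the shared-space bound fails.

\end{document}
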